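# One Residual Suffices: A Short Convergence Proof for C²-AFCL

Claude

*Autonomous unpublished manuscript*

## Abstract

C²-AFCL is a method for asynchronous federated continual learning that projects delayed client updates away from a subspace built from earlier tasks. Its main theorem bounds the average squared projected gradient. We prove this bound in three short steps by tracking one residual vector. An exact identity gives the descent, one triangle inequality handles delay and heterogeneity, and another handles changing projectors. The proof uses no matrix perturbation theory, improves the constants, and allows a step size four times larger. For the stated aggregation rule, it removes the projection drift term. We work with the stale-gradient hypothesis that the original proof introduces in its appendix, with its sign corrected. A quadratic example shows that the theorem is false if this hypothesis is omitted.

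## 1 Introduction

In asynchronous federated continual learning, clients move through a sequence of tasks at different speeds. The server receives updates that are out of date and may damage what was learned before. C²-AFCL (Li et al., 2026) removes from each update its component in an interference subspace, which is re-estimated during training.

The main theoretical result of that work, Theorem 5.6, bounds the projected gradient along the iterates. Its proof freezes the projector, splits several squared norms, and absorbs a gradient term into the left-hand side. A term for projector changes is then added by reference to a Davis–Kahan lemma. That lemma bounds how far the projectors move, but the effect of this movement on convergence is not derived.

These steps can be avoided by estimating a slightly different vector. Our contributions are as follows:

- We give a three-step proof of the bound whose only cited ingredient is the quadratic upper bound for smooth functions. For the stated aggregation rule, it covers every step size, delay bound and projector sequence allowed by the original theorem.
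- We derive the cost of using outdated projectors within the same proof.
- We obtain an $O(1/\sqrt R)$ rate with no error floor when the global loss is the client average. The original bound does not imply this, because its heterogeneity term does not decay.
- We show by counterexample that the hypothesis from the original appendix cannot be omitted, and that the drift term cannot pay for arbitrary projector mismatch.

**Scope.** Like the original proof, ours treats client increments as noisy stale gradients. The cache differences in Algorithm 1 of Li et al. need not have this property, and for them the theorem is false (Proposition 6.1). Item numbers attributed to Li et al. refer to the manuscript whose title begins with "C²-AFCL". The conference version may differ.

## 2 Background and Related Work

**Biased Stochastic Gradients.** The closest short argument is that of Ajalloeian & Stich (2020) for unprojected SGD with biased gradients. When all projectors are zero, our first step reduces to their descent estimate, and we claim no novelty for that case. Their bias condition depends only on the current iterate, and they note that the available bounds for delayed gradients do not fit it.

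**Asynchronous Optimization.** Lian et al. (2015) and Stich & Karimireddy (2019) analyze delayed SGD with step sizes that shrink with the delay. The theorem considered here has no such restriction. Mishchenko et al. (2022) and Koloskova et al. (2022) obtain sharper delay dependence without projectors, using auxiliary iterate sequences. We only need the standard bound of staleness by recent path length, as used by Nguyen et al. (2022) and Zheng et al. (2026, Lemma 4).

**Projected Updates.** Cha et al. (2026) analyze synchronous federated training with a projector that is fixed during each task. Zheng et al. (2026) combine delays with a fixed convex constraint. Our residual is a gradient plus a vector normal to the permitted directions. Such residuals are classical in the analysis of proximal methods (e.g., Bolte et al., 2014). Our contribution is to use one to control descent and projector mismatch together. The only earlier proof of the C²-AFCL bound that we know is the one in Appendix B of Li et al.

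## 3 Problem Formulation and Preliminaries

We fix a task and suppress its index. Let $F,F_1,\dots,F_K:\mathbb R^D\to\mathbb R$ be the global and client losses, and let $F^\star=\inf F>-\infty$. From a deterministic $w_0$, the server computes

$$
w_{r+1}=w_r-\eta s_r,\qquad s_r=-\frac1K\sum_{k=1}^K(I-P_{k,r})\,\delta_{k,r},\qquad 0\le r<R. \tag{1}
$$

Here $\delta_{k,r}$ is the increment of client $k$, and $P_{k,r}$ is the orthogonal projector used on it. Progress is measured by

$$
\mathcal G_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|(I-P_r)\nabla F(w_r)\|^2,
$$

where $P_r$ is the orthogonal projector in force at round $r$. The projection drift is

$$
\Delta=\sum_{r=0}^{R-2}\|P_{r+1}-P_r\|_F^2 .
$$

Only rounds in which the subspace is refreshed contribute to $\Delta$.

The aggregation rule of Li et al. (their equations (5)–(6)) has $P_{k,r}=P_r$. We call this the **server rule**. The end of their proof also considers increments projected with an older projector. To cover both cases, choose deterministic numbers $\kappa_r$ and define $\kappa\ge0$ by

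$$
\max_k\|P_{k,r}-P_r\|_{\rm op}\le\kappa_r\ \text{ almost surely},\qquad \kappa^2=\frac1R\sum_{r=0}^{R-1}\kappa_r^2 .
$$

Under the server rule we take $\kappa=0$, however much $P_r$ moves.

With the constants defined in Section 5, the bound claimed by Li et al. for $\eta\le1/(4L)$ is

$$
\mathcal G_R\le\frac{4(F(w_0)-F^\star)}{\eta R}+6L^2\eta^2\tau^2G^2+6\sigma_g^2+\frac{2L\eta\sigma^2(3L\eta\tau^2+1)}{K}+3G^2\Delta. \tag{$\star$}
$$

## 4 The Residual: Controlling Descent and Drift Together

Let $v$ be the current gradient, $m$ a stale client gradient, and $\Pi$ the projector used on it. The server keeps $q=m-\Pi m$ and discards $\Pi m$. We track the **residual**

$$
z=v-\Pi m .
$$

### 4.1 An Identity for Descent

We have $v-m=z-q$. Since $q\perp\Pi m$, we also have $\langle z,q\rangle=\langle v,q\rangle$. Expanding $\|z-q\|^2$ gives

$$
2\langle v,q\rangle-\|q\|^2=\|z\|^2-\|v-m\|^2. \tag{2}
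$$

Up to the factor $\eta/2$, the left side is the decrease that smoothness guarantees for the step $-\eta q$ when $\eta\le1/L$.

### 4.2 An Inequality for Projector Mismatch

For any orthogonal projector $P$, we have $(I-P)v=(I-P)(v-Pm)$ and $v-Pm=z+(\Pi-P)m$. Hence

$$
\|(I-P)v\|\le\|z\|+\|\Pi-P\|_{\rm op}\|m\|. \tag{3}
$$

The mismatch multiplies $m$, whose size is controlled by the bound on client increments. No separate bound on the full gradient $v$ is needed.

## 5 Theoretical Analysis

The first four assumptions correspond to the numbered assumptions of Li et al. The fifth records what their Appendix B uses about the increments.

**Assumption 5.1** (Smoothness.) The gradients of $F$ and of each $F_k$ are $L$-Lipschitz.

**Assumption 5.2** (Bounded Variance.) Client stochastic gradients are unbiased with variance at most $\sigma^2$. For every $w$,

$$
\frac1K\sum_{k=1}^K\|\nabla F_k(w)-\nabla F(w)\|^2\le\sigma_g^2 .
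$$

The original calls this a variance bound but prints the norm without its square. Under the server rule the distinction is immaterial when $F$ is the client average, since Corollary 5.8 then needs neither version.

**Assumption 5.3** (Bounded Increments.) $\mathbb E\|\delta_{k,r}\|^2\le G^2$ for all $k,r$.

**Assumption 5.4** (Bounded Delay.) The delays are integers with $0\le\tau_{k,r}\le\min(r,\tau)$, for a fixed integer $\tau$.

**Assumption 5.5** (Increment Model.) For each $r$ there is a $\sigma$-field $\mathcal H_r$ that determines $w_0,\dots,w_r$ and all $\tau_{k,r}$ and $P_{k,r}$, such that

$$
\mathbb E[\delta_{k,r}\mid\mathcal H_r]=-\nabla F_k(w_{r-\tau_{k,r}}),\qquad
\mathbb E\big\|s_r-\mathbb E[s_r\mid\mathcal H_r]\big\|^2\le\frac{\sigma^2}{K}.
$$

Li et al. assume the first condition while deriving their equation (15). They omit the minus sign, which is needed because increments are added to the model. They use the second condition to derive their equation (13). It holds when the increments are conditionally independent with variance at most $\sigma^2$.

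**Theorem 5.6** (Convergence.) Let Assumptions 5.1–5.5 hold and let $0<\eta\le1/L$. Then

$$
\mathcal G_R\le\big(\sqrt B+G\kappa\big)^2,\qquad
B=\frac{2(F(w_0)-F^\star)}{\eta R}+(\sigma_g+L\eta\tau G)^2+\frac{L\eta\sigma^2}{K}. \tag{4}
$$

In particular, $(\star)$ holds whenever $\kappa^2\le\frac32\Delta$. Under the server rule it always holds, even with the term $3G^2\Delta$ deleted.

**Corollary 5.7** (Outdated Projectors.) In the setting of Theorem 5.6, let $(P_r)$ be deterministic, so that $\Delta$ is a number, as in $(\star)$. Then $(\star)$ holds in each of the following cases:

1. Each $P_{k,r}$ is at most one subspace refresh behind $P_r$.
2. Each $P_{k,r}$ is at most $\tau$ rounds behind $P_r$, and $R\ge\tau^2$.

**Corollary 5.8** (Stationarity.) Under the server rule, the heterogeneity bound in Assumption 5.2 can be dropped and $\sigma_g$ replaced in (4) by

$$
b=\sup_w\Big\|\nabla F(w)-\frac1K\sum_{k=1}^K\nabla F_k(w)\Big\|.
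$$

If $F=\frac1K\sum_kF_k$ and $\eta=1/(L\sqrt R)$, it follows that

$$
\mathcal G_R\le\frac{2L(F(w_0)-F^\star)+\sigma^2/K}{\sqrt R}+\frac{\tau^2G^2}{R}.
$$

This gives the projected stationarity that Li et al. assert after their theorem, with no condition on how often the subspace is refreshed. The proofs are in Appendix B.

## 6 Counterexamples

Two results show why broader readings of $(\star)$ cannot be proved. Both use one client and a quadratic loss in the plane. Details are in Appendix A.

**Proposition 6.1** (The Increment Model Cannot Be Omitted.) Under Assumptions 5.1–5.4 alone, $(\star)$ can fail for Algorithm 1 of Li et al., even with exact gradients, no delay and a fixed projector. It can also fail under Assumption 5.5 with the minus sign removed.

The first failure occurs because successive cache differences telescope, so progress does not accumulate. The earlier CA²FL method (Wang et al., 2024) avoids this by adding the mean cached update back.

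**Proposition 6.2** (Mismatch Must Be Limited.) Under Assumptions 5.1–5.5 and $\eta\le1/(4L)$, the bound $(\star)$ can fail in each of the following cases:

1. The projectors $P_{k,r}$ are up to $\tau$ rounds old, with no relation imposed between $R$ and $\tau$.
2. The server rule is used, but every gradient in $\mathcal G_R$ is measured with the final projector $P_{R-1}$.

## 7 Conclusion

Under the increment model of its original proof, the C²-AFCL bound follows from one identity and triangle inequalities. Moving the interference subspace adds nothing to the bound. A cost arises only when the projector used on an update differs from the one used to measure stationarity. Because cache differences telescope, a comparable guarantee for the cached algorithm would require changing its update.

## A Details of the Counterexamples

Take $K=1$, $F(w)=F_1(w)=\frac12\|w\|^2$ on $\mathbb R^2$, $w_0=e_1$, and exact gradients. Then $L=1$ and $\sigma=\sigma_g=0$, so the right side of $(\star)$ is

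$$
\frac2{\eta R}+6\eta^2\tau^2G^2+3G^2\Delta. \tag{5}
$$

Let $\Pi_\theta$ project onto the line at angle $\theta$ from $e_1$. Then $\|\Pi_\theta-\Pi_\phi\|_F^2=2\sin^2(\theta-\phi)$.

*Proof of Proposition 6.1.* Use the fixed projector $\Pi_{\pi/2}$, with $\tau=0$, $\eta=1/4$ and $R=16$. Then (5) equals $1/2$.

Running $E\ge1$ local gradient steps of size $\gamma\in(0,1]$ gives the raw update $u_r=-cw_r$, where $c=1-(1-\gamma)^E\in(0,1]$. Algorithm 1 uses the increment $\delta_{1,r}=u_r-u_{r-1}$. With an empty initial cache, $u_{-1}=0$, telescoping gives

$$
w_r=x_re_1,\qquad x_{r+1}=1-\eta c\,x_r .
$$

By induction $x_r\in[3/4,1]$. Assumption 5.3 therefore holds with $G=1$, while $\mathcal G_R\ge9/16>1/2$. If the cache is instead initialized to $u_0$, the model never moves and $\mathcal G_R=1$.

For the second claim, take $\delta_{1,r}=+w_r$. Then $w_r=(5/4)^re_1$, so $\mathcal G_R\ge1$. Assumption 5.3 holds with $G=(5/4)^{16}$, and (5) still equals $1/2$. ∎

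*Proof of Proposition 6.2.* For case 1, take $\tau=n^4$, $R=n^6$, $\eta=n^{-5}$ and $P_r=\Pi_{\pi r/\tau}$. At round $r$, use the negative gradient and the projector from round $\tau\lfloor r/\tau\rfloor$. That projector is always $\Pi_0$, so $w_r=e_1$ throughout and $G=1$ is valid. For $n\ge2$,

$$
\mathcal G_R=\frac1R\sum_{r=0}^{R-1}\sin^2(\pi r/\tau)=\frac12,\qquad \Delta\le\frac{2\pi^2R}{\tau^2}=\frac{2\pi^2}{n^2}.
$$

Thus (5) is at most $2/n+6(1+\pi^2)/n^2$, which is below $1/2$ for $n=20$.

For case 2, take $\tau=0$, $\eta=1/4$, $R=2n$ and $\delta_{1,r}=-w_r$. Let $P_r=\Pi_0$ for $r<n$, and then rotate in $n$ equal steps to $P_{R-1}=\Pi_{\pi/2}$. The norm of $w_r$ never increases, so $G=1$ is valid. Since $w_r=e_1$ for $r<n$, the average measured with $P_{R-1}$ is at least $1/2$. However, $\Delta\le\pi^2/(2n)$, so (5) is at most $(4+\frac32\pi^2)/n$. This is below $1/2$ for $n=40$. ∎

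## B Proof of the Convergence Bound

*Proof of Theorem 5.6.* Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Assumption 5.3 gives $\|s_r\|_{L^2}\le G$. Together with smoothness, this makes every expectation below finite.

Fix $r$ and draw a client $k$ uniformly, independently of the run. As in Section 4, put

$$
v=\nabla F(w_r),\qquad m=\nabla F_k(w_{r-\tau_{k,r}}),\qquad q=m-P_{k,r}m,\qquad z_r=v-P_{k,r}m .
$$

By Assumption 5.5, $s_r$ and $q$ have the same conditional mean given $\mathcal H_r$. The variance bound and Jensen's inequality then give $\mathbb E\|s_r\|^2\le\mathbb E\|q\|^2+\sigma^2/K$.

**Step 1: Descent.** Smoothness gives $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$ (Nesterov, 2004, Lemma 1.2.3). Using this, then $L\eta\le1$, and then (2),

$$
\begin{aligned}
\frac2\eta\,\mathbb E[F(w_r)-F(w_{r+1})]
&\ge\mathbb E\big[2\langle v,s_r\rangle-L\eta\|s_r\|^2\big]\\
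&\ge\mathbb E\big[2\langle v,q\rangle-\|q\|^2\big]-\frac{L\eta\sigma^2}K\\
&=\mathbb E\|z_r\|^2-\mathbb E\|v-m\|^2-\frac{L\eta\sigma^2}K .
\end{aligned}\tag{6}
$$

**Step 2: Delay and heterogeneity.** For every outcome,

$$
\|v-m\|\le\|\nabla F(w_r)-\nabla F_k(w_r)\|+L\eta\sum_{j=\max(0,r-\tau)}^{r-1}\|s_j\|. \tag{7}
$$

Hence $\|v-m\|_{L^2}\le\sigma_g+L\eta\tau G$. Averaging (6) over $r$ and telescoping gives $\frac1R\sum_r\mathbb E\|z_r\|^2\le B$.

**Step 3: Projection.** Jensen's inequality and Assumptions 5.3 and 5.5 give $\|m\|_{L^2}\le G$. By (3),

$$
\|(I-P_r)\nabla F(w_r)\|_{L^2}\le\|z_r\|_{L^2}+G\kappa_r .
$$

Taking the root mean square over $r$ proves (4).

To compare with $(\star)$, apply $(x+y)^2\le2x^2+2y^2$ twice:

$$
\mathcal G_R\le\frac{4(F(w_0)-F^\star)}{\eta R}+4L^2\eta^2\tau^2G^2+4\sigma_g^2+\frac{2L\eta\sigma^2}K+2G^2\kappa^2 .
$$

When $\kappa^2\le\frac32\Delta$, each term is at most the corresponding term of $(\star)$. ∎

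*Proof of Corollary 5.7.* The operator norm is at most the Frobenius norm, so in case 1 we may take $\kappa_r^2=\Delta$. In case 2, the triangle and Cauchy–Schwarz inequalities allow

$$
\kappa_r^2=\tau\sum_{j=\max(0,r-\tau)}^{r-1}\|P_{j+1}-P_j\|_F^2 .
$$

Each $j$ occurs for at most $\tau$ values of $r$. Thus $\kappa^2\le\tau^2\Delta/R\le\Delta$. ∎

*Proof of Corollary 5.8.* In the proof of Theorem 5.6, take $m=\frac1K\sum_k\nabla F_k(w_{r-\tau_{k,r}})$ instead of drawing a client. All clients share $P_r$, so $q=(I-P_r)m=\mathbb E[s_r\mid\mathcal H_r]$, and Steps 1 and 3 are unchanged. Inequality (7) holds with its first term replaced by $b$. For the last claim, substitute $b=\kappa=0$ and $\eta=1/(L\sqrt R)$ in (4). ∎
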